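# Clipped Low-Rank Zeroth-Order Optimization Can Diverge on Separable Data: A Margin Threshold of Order 1/r

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-rank Quantized Zeroth-Order optimizer (LQZO) tunes quantization scales with rank-$r$ perturbations, lazy updates, and clipped finite differences. Its convergence guarantee excludes the last two components. We determine, up to constant factors in the margin, when the complete algorithm converges on separable problems with smooth, Lipschitz, convex losses. Clipping with dense Gaussian perturbations is safe on all such problems. We prove three results. (1) At its default rank two, LQZO diverges on four samples of equal norm and margin $1/7$ when the clipping threshold is at most $0.6$ times that norm. Divergence occurs with high probability from suitable starting points, however small the step size and perturbation scale are. (2) No other low-rank distribution avoids this behavior. Every isotropic distribution on $m\times n$ matrices of rank at most $r\le\min(m,n)/8$ diverges on a two-sample problem with margin $1/(29r)$. (3) With suitable step sizes and perturbation scales, LQZO with clipping and lazy updates converges at every margin above $10/r$. Reshaping by a random signed permutation lowers its threshold to order $1/(mr)$, where $m$ is the smallest block height, with no additional loss evaluations.

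## 1 Introduction

Zeroth-order (ZO) optimizers fine-tune large models using loss values alone [3]. QZO [2] applies this approach to the scales of a quantized model and clips each finite difference to stabilize training. LQZO, introduced by Wang et al. [1], keeps the clipping and replaces the dense Gaussian perturbation by a product $UV^\top$. Here $U$ is Gaussian, $V$ is Rademacher, and $V$ is reused for $\tau$ steps. Each scale matrix is first reshaped to balance its dimensions.

Theorem 4.4 of [1] proves convergence with fresh factors and no clipping, and Sec. G.4 of that paper leaves the implemented algorithm open. Some restriction on the problem is needed, because clipping biases even first-order SGD when the samples have different minimizers [5, 6]. Separable problems remove this obstruction. All samples share a minimizer and a descent direction, and dense Gaussian perturbations converge at every clipping threshold. A failure on these problems is therefore due to the choice of perturbation.

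We show that the outcome is governed by the *deflection angle* $\vartheta$, the largest angle between a gradient and the mean of its clipped estimate. For isotropic perturbations with a finite third moment, divergence can occur at every margin below $\sin(\vartheta/2)$, and convergence holds above $\sin\vartheta$. This leads to three contributions: (1) **An explicit divergent example**: For every rank and finite clipping threshold, there are four samples on which LQZO drives every sample loss to infinity from suitable starting points. (2) **A lower bound for all low-rank perturbations**: Every isotropic rank-$r$ distribution has $\vartheta=\Omega(1/r)$ when $\min(m,n)\ge8r$. No independence or factorization is assumed. (3) **A matching guarantee and a remedy**: LQZO has $\vartheta=\Theta(1/r)$, which is the best possible order in a fixed layout in that range. A random layout reduces the angle by a factor of order $m$.

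## 2 Related Work

**Zeroth-order Optimization.** MeZO [3] uses dense Gaussian perturbations. LOZO [4] uses low-rank perturbations with lazy updates and analyzes them without clipping. Scalar clipping has been studied for privacy [7], for heavy-tailed noise [8], and for its effect on non-private training [9]. To our knowledge, these works do not determine how it interacts with a rank constraint.

**Clipping and Sign-Based Updates.** The examples in [5, 6] exploit the unequal shrinking of samples with different minimizers. Closer to our work are the counterexamples for signed-regressor LMS [10], signSGD [11], and mini-batch steepest descent on separable data [12]. Those methods change the gradient direction by design. Our two-sample construction borrows the nearly opposite gradients of [11], and our convergence proof develops the perceptron argument [16].

**Nonlinear Random Measurements.** Gaussian measurements preserve direction under a scalar nonlinearity [13], while non-Gaussian measurements need not [15]. Thm. 5.2(a) is a variant of Eaton's characterization of spherical distributions [14]. Our random reshaping uses the hashing idea of CountSketch [17].

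**Our Contribution.** The new results are the quantitative obstruction imposed by rank alone and the matching convergence threshold. Both apply to the stochastic iteration with finite differences and lazy updates.

## 3 Rethinking Clipped Low-Rank ZO Optimizers

Clipping only shortens a ZO step, and the unclipped LQZO estimate is asymptotically unbiased. This raises a question:

*Can shortening the steps reverse their mean, even when all samples agree on a descent direction?*

Consider four equally likely sample gradients in a $2\times2$ corner of a scale matrix:

$$
A_{\epsilon\epsilon'}=\begin{pmatrix}1&4\epsilon'\\4\epsilon&4\epsilon\epsilon'\end{pmatrix},\qquad \epsilon,\epsilon'\in\{-1,1\}.\tag{1}
$$

Each has norm $7$, and decreasing the top-left scale improves all four samples.

Take the perturbation $UV^\top/\sqrt2$ with $r=2$. The first two rows of $V$ are equal, orthogonal, or opposite with probabilities $1/4$, $1/2$, and $1/4$. For $A_{++}$, the unclipped estimate of the top-left entry has conditional means $5$, $1$, and $-3$. These average to the correct value $1$.

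The finite difference has standard deviations $\sqrt{89}$, $7$, and $3$ in the same three cases. Strong clipping weights each case inversely to its standard deviation, and

$$
\frac14\cdot\frac5{\sqrt{89}}+\frac12\cdot\frac17+\frac14\cdot\frac{-3}{3}<0.
$$

The other three entries cancel across the samples. The mean update therefore increases all four losses.

## 4 Methodology

### 4.1 Preliminaries

The scales $\Delta\in\mathbb R^d$, $d\ge2$, form a collection of matrix blocks. All norms and inner products are Frobenius. For $c>0$, let $h(x)=\max(-c,\min(c,x))$. We study

$$
\Delta_{t+1}=\Delta_t-\eta_t h(g_t)Z_t,\qquad
g_t=\frac{\mathcal L(\Delta_t+\mu_tZ_t;\mathcal B_t)-\mathcal L(\Delta_t-\mu_tZ_t;\mathcal B_t)}{2\mu_t},\tag{2}
$$

with objective $f(\Delta)=\mathbb E_{\mathcal B}\mathcal L(\Delta;\mathcal B)$.

For LQZO, an $m\times n$ block of $Z_t$ is $U_tV^\top/\sqrt r$. The factors have independent standard Gaussian and Rademacher entries, respectively, and blocks are independent. Eq. (2) is exactly Algorithm 1 of [1] with threshold $C=c\sqrt r$, perturbation scale $\mu_t/\sqrt r$, and applied step size $\eta_t$. The dense baseline takes $Z_t\sim\mathcal N(0,I_d)$. This is QZO without the projection onto nonnegative scales used in [2].

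**Assumption 4.1 (Isotropic Lazy Perturbations).** *Each $Z_t$ has the law of a fixed $Z$ with $\mathbb E\langle A,Z\rangle^2=\|A\|^2$ for every $A$. Time is divided into consecutive windows of $\tau$ steps, and the perturbations of different windows are mutually independent. Mini-batches are i.i.d. and independent of the perturbations.*

**Assumption 4.2 (Separability with Margin $\rho$).** *Every $\mathcal L(\cdot;\mathcal B)$ is convex, nonnegative, $L$-smooth, and $M$-Lipschitz. There are a point $\Delta^*$, a unit vector $W$, and $\rho\in(0,1]$ such that, for all $\Delta$ and $\mathcal B$,*

$$
\mathcal L(\Delta^*;\mathcal B)=0,\qquad
\langle\nabla\mathcal L(\Delta;\mathcal B),W\rangle\le-\rho\,\|\nabla\mathcal L(\Delta;\mathcal B)\|.
$$

Our examples are *hinge problems*. Let $\psi(y)$ equal $0$ for $y\le0$, $y^2/2$ for $0\le y\le1$, and $y-1/2$ for $y\ge1$. Sample $i$ has probability $w_i$ and loss $\psi(\langle A_i,\Delta\rangle)$, where $A_i\ne0$ and $\langle A_i,W\rangle\le-\rho\|A_i\|$.

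Hinge problems satisfy Asm. 4.2 and the smoothness and variance assumptions of [1]. They can also be realized by a quantized linear layer with a nonzero code in every group. One input token isolates each scale, and a linear readout sums the results.

**Definition 4.3 (Divergence).** *The method diverges on a hinge problem if there are $\beta,K>0$ with the following property. Take any $\tau$, any deterministic schedules $0<\eta_t\le\bar\eta$ and $0<\mu_t\le\bar\mu$, and any $\varepsilon\in(0,1)$. If*

$$
\min_j\langle A_j,\Delta_0\rangle\ge1+K\left(\bar\mu+\tau^2\bar\eta/\varepsilon\right),
$$

*then, with probability at least $1-\varepsilon$,*

$$
\langle A_j,\Delta_T\rangle\ge1+\frac\beta2\sum_{t<T}\eta_t\qquad\text{for all }j\text{ and }T.\tag{3}
$$

Any sufficiently large multiple of $-W$ is such a starting point. A fixed start with $\min_j\langle A_j,\Delta_0\rangle\ge2$ works for all sufficiently small $\bar\eta$ and $\bar\mu$. On the event (3), $\nabla f(\Delta_t)$ is a fixed nonzero vector, and $f(\Delta_t)\to\infty$ whenever $\sum_t\eta_t=\infty$.

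### 4.2 The Deflection Angle

Define the mean clipped estimate and the deflection angle by

$$
b(G)=\mathbb E\big[h(\langle G,Z\rangle)Z\big],\qquad
\vartheta=\sup_{G\ne0}\angle\big(G,b(G)\big).\tag{4}
$$

Isotropy gives $\langle G,b(G)\rangle>0$ for $G\ne0$, so $\vartheta\le\pi/2$. Rescaling $G$ shows that $\vartheta$ does not depend on $c$.

Suppose $Z$ is centered Gaussian conditionally on a random covariance operator $\Sigma$. Gaussian integration by parts gives

$$
b(G)=\mathbb E\Big[\phi\big(\sqrt{\langle G,\Sigma G\rangle}\big)\,\Sigma G\Big],\qquad
\phi(s)=\Pr_{g\sim\mathcal N(0,1)}(s|g|\le c).\tag{5}
$$

The dense baseline has $\Sigma=I$ and hence $\vartheta=0$. For LQZO, $\Sigma G=GVV^\top/r$ in each block. Deflection arises because the two factors in Eq. (5) are correlated.

### 4.3 Convergence Analysis

The next two theorems locate the critical margin within a factor of two. All proofs are in App. A.

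**Theorem 4.4 (Divergence at Small Margins).** *Under Asm. 4.1, for every $c>0$ and $0<\rho<\sin(\vartheta/2)$, the method diverges on a two-sample hinge problem with margin $\rho$.*

**Theorem 4.5 (Convergence with Clipping and Lazy Updates).** *Under Asms. 4.1 and 4.2, suppose $\rho>\sin\vartheta$ and $\nu^3:=\mathbb E\|Z\|^3<\infty$. Use constant $\eta,\mu>0$ for $T$ steps, where $\tau$ divides $T$. For any positive $R\ge\|\Delta_0-\Delta^*\|$, define*

$$
\kappa=1-\frac{\sin\vartheta}\rho,\qquad
p=\inf_{0<\|G\|\le M}\frac{\|b(G)\|}{\|G\|},\qquad
\mathcal E=\frac{3R}{\eta T}+\frac{2\eta\tau c^2\nu^2}R+3L\nu^3(\mu+\eta\tau c).
$$

*Then $p>0$. For $\bar\Delta$ chosen uniformly from $\Delta_0,\Delta_\tau,\dots,\Delta_{T-\tau}$,*

$$
\mathbb E\|\nabla f(\bar\Delta)\|\le\frac{8\mathcal E}{p\kappa^2\rho},\qquad
\Big(\mathbb E\sqrt{f(\bar\Delta)}\Big)^2\le\frac{12\,\eta T\mathcal E^2}{p\kappa^3\rho}.\tag{6}
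$$

With $\eta$ and $\mu$ proportional to $T^{-1/2}$, both bounds are $O(T^{-1/2})$ for fixed $c$ and $\tau$. In particular, the dense baseline converges at every positive margin.

## 5 Main Results

Table 1: Deflection angles for $r\ge2$ and blocks with at least two columns. In the last row, $m$ is the smallest block height.

| Perturbation | Lower bound on $\tan\vartheta$ | Upper bound on $\tan\vartheta$ |
|---|---|---|
| Dense Gaussian | $0$ | $0$ |
| Any isotropic law of rank at most $r\le\min(m,n)/8$ | $1/(14r)$ | not applicable |
| LQZO with a fixed reshaping | $1/(2\pi r)$ | $10/r$ |
| Shuffled LQZO | $1/(4\pi mr)$ | $10/(mr)$ |

### 5.1 Divergence of LQZO

The samples in Thm. 4.4 may have very different norms. For LQZO, equal norms suffice.

**Theorem 5.1 (Four-Sample Example).** *Suppose some block has $m,n\ge2$, and let $M>0$.*

*(a) For every $r\ge1$ and $c>0$, LQZO diverges on a hinge problem with four equally likely samples of norm $M$ and margin at least $e^{-c^2/M^2}/(20r)$.*

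*(b) If $r=2$ and $c\le3M/7$, it diverges on the samples (1) rescaled to norm $M$. Their margin is $1/7$.*

Part (b) covers every $C\le0.6M$ in the units of [1]. By part (a), Theorem 4.4 of [1] does not extend to the clipped algorithm at any rank or finite threshold, even on convex separable problems.

### 5.2 A Lower Bound for Every Low-Rank Perturbation

**Theorem 5.2 (Rank Barrier).** *Let $Z$ be an isotropic random $m\times n$ matrix.*

*(a) We have $\vartheta=0$ if and only if $Z$, multiplied by an independent random sign, is invariant under all orthogonal maps of $\mathbb R^{mn}$. In particular, $\vartheta>0$ if $\operatorname{rank}Z<\min(m,n)$ almost surely.*

*(b) Let $q=\mathbb E[\|Z\|\mathbf 1\{\operatorname{rank}Z\le r\}]/\mathbb E\|Z\|$. If $q>0$ and $\min(m,n)\ge8r/q$, then*

$$
\tan\vartheta\ge\frac q{14r}.\tag{7}
$$

*Consequently, under Asm. 4.1, if $\operatorname{rank}Z\le r\le\min(m,n)/8$ almost surely, then for every $c>0$ the method diverges on a two-sample hinge problem with margin $1/(29r)$.*

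These lower bounds also hold when $Z$ is one block of a larger isotropic perturbation. For $G$ supported in that block, the other blocks only add to the component of $b(G)$ orthogonal to $G$.

### 5.3 Matching Upper Bound and Random Reshaping

Thm. 5.2 applies to every fixed layout in its dimension range, so we let the layout vary. At each refresh, *shuffled LQZO* draws a uniform bijection $\sigma$ from the entries of each block to $[m]\times[n]$, together with independent signs $\epsilon_e$. During that window it uses

$$
(Z_t)_e=\epsilon_e\,(U_tV^\top)_{\sigma(e)}/\sqrt r.\tag{8}
$$

Each step still requires two loss evaluations and $mr$ Gaussian numbers per block.

**Theorem 5.3 (Deflection of LQZO).** *Suppose $r\ge2$ and every block has at least two columns. Let $m$ be the smallest block height. Then*

$$
\frac1{2\pi r}\le\tan\vartheta_{\rm LQZO}\le\frac{10}r,\qquad
\frac1{4\pi mr}\le\tan\vartheta_{\rm shuffled}\le\frac{10}{mr}.\tag{9}
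$$

*For both methods, $p\ge\phi(M)/2$ and $\nu^3\le2d^{3/2}$.*

**Influence of the rank.** For LQZO, any rank $r>10/\rho$ guarantees convergence at margin $\rho$. Among isotropic laws of rank at most $r\le\min(m,n)/8$, such a guarantee requires $r>1/(29\rho)$.

**Influence of the reshaping.** Changing the balance factor of [1] leaves the threshold of order $1/r$, as long as blocks have at least two columns. For its typical $512\times256$ blocks at rank two, LQZO can diverge at margin $1/7$. Shuffled LQZO converges at every margin above $0.01$.

**Cost of shuffling.** The proof needs only that $\sigma$ is uniform on pairs of distinct entries and that the signs are four-wise independent. When $mn$ is a power of two, an invertible affine map and a polynomial of degree at most three over $\mathbb F_{mn}$ provide these properties. They require $O(\log(mn))$ stored bits per block.

## 6 Conclusion

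On smooth, Lipschitz, convex separable problems, LQZO with clipping and lazy updates has a critical margin of order $1/r$. No isotropic distribution of rank $r\le\min(m,n)/8$ in a fixed layout improves this order. Random signed reshaping improves it to order $1/(mr)$.

**Limitations.** These are worst-case results and do not contradict the empirical gains in [1]. The starting point is chosen adversarially. In Thms. 4.4 and 5.2, the gradients may be large compared with $c$, while Thm. 5.1 makes this dependence explicit. The factor between Thms. 4.4 and 4.5 remains open. We have not measured the accuracy or memory-access cost of shuffling on language models.

## A Proof

### A.1 From Mean Drift to Divergence

We allow a mini-batch loss to be an average of hinge losses and zero losses. Let $G_{\mathcal B}$ be the corresponding average of the matrices $A_i$ and zeros.

**Lemma A.1.** *Suppose there are at most four nonzero samples, each with $\|A_j\|\le M$. If $\mathbb E\langle A_j,b(G_{\mathcal B})\rangle\le-\beta<0$ for each of them, then the method diverges.*

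*Proof.* Put $\zeta_{j,t}=\langle A_j,Z_t\rangle$ and $y=32cM^2\bar\mu/\beta$, and define

$$
D_{j,t}=-h(\langle G_{\mathcal B_t},Z_t\rangle)\zeta_{j,t}-2c|\zeta_{j,t}|\,\mathbf 1\Big\{\bar\mu\sum_i|\zeta_{i,t}|>y\Big\}.
$$

Suppose $\langle A_i,\Delta_t\rangle\ge1+y$ for all $i$. When the indicator vanishes, both query points lie in the linear part of every hinge loss, so $g_t=\langle G_{\mathcal B_t},Z_t\rangle$. Otherwise the two clipped values differ by at most $2c$. In both cases,

$$
\langle A_j,\Delta_{t+1}-\Delta_t\rangle\ge\eta_tD_{j,t}.\tag{10}
$$

Isotropy gives $\mathbb E|\zeta_{i,t}\zeta_{j,t}|\le M^2$. Bounding the indicator by $\bar\mu\sum_i|\zeta_{i,t}|/y$, and using $|D_{j,t}|\le3c|\zeta_{j,t}|$, we obtain

$$
\mathbb ED_{j,t}\ge\beta-8cM^2\bar\mu/y=3\beta/4,\qquad \mathbb ED_{j,t}^2\le9c^2M^2.
$$

For independent centered variables $X_k$ with finite variances and $u,\lambda>0$, the Dubins–Savage inequality [18] states that

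$$
\Pr\Big(\exists N:\ \sum_{k\le N}X_k\ge u+\lambda\sum_{k\le N}\operatorname{Var}X_k\Big)\le\frac1{1+u\lambda}.
$$

Fix $j$ and a residue class of $t$ modulo $\tau$. Within this class, the variables $\eta_t(\mathbb ED_{j,t}-D_{j,t})$ are independent and have variances at most $9c^2M^2\bar\eta\eta_t$. Apply the inequality with $\lambda=\beta/(36c^2M^2\bar\eta)$ and $u=4\tau/(\lambda\varepsilon)$. A union bound over the samples and residue classes shows that, with probability at least $1-\varepsilon$,

$$
\sum_{t<T}\eta_tD_{j,t}\ge\frac\beta2\sum_{t<T}\eta_t-\tau u\qquad\text{for all }j,T.
$$

If $\min_j\langle A_j,\Delta_0\rangle\ge1+y+\tau u$, induction using Eq. (10) keeps every $\langle A_j,\Delta_t\rangle$ at least $1+y$ and proves Eq. (3). We may take $K=\max(32cM^2,144c^2M^2)/\beta$. □

**Larger mini-batches.** The constructions below use batch size one. For batch size $B$, draw the sample $BA_i$ with probability $\epsilon w_i$ and a zero loss otherwise, independently $B$ times. The expectation in Lemma A.1 becomes

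$$
B^2\epsilon\sum_iw_i\langle A_j,b(A_i)\rangle+O(\epsilon^2).
$$

For small $\epsilon$, divergence therefore persists with the same margin.

### A.2 Divergence at Small Margins

*Proof of Thm. 4.4.* Let $\omega=\arcsin\rho$. Choose $G$ with $\theta:=\angle(G,b(G))>2\omega$, and recall that $\theta<\pi/2$.

In the plane spanned by $G$ and $b(G)$, place $G$ at polar angle $0$ and $b(G)$ at angle $2\pi-\theta$. Let $A$ and $W$ be the unit vectors at angles $\pi-2\omega$ and $3\pi/2-\omega$. Then

$$
\langle G/\|G\|,W\rangle=\langle A,W\rangle=-\rho.
$$

The sector from $A$ to $b(G)$ has opening $\pi+2\omega-\theta<\pi$ and contains $W$ in its interior. Hence $W=x\,b(G)+x'A$ for some $x,x'>0$.

Take $A_1=G$ and $A_2=\epsilon A$, with probabilities proportional to $x$ and $x'/\epsilon$. Isotropy and dominated convergence give $b(\epsilon A)/\epsilon\to A$ as $\epsilon\to0$. Thus

$$
x\,b(A_1)+(x'/\epsilon)\,b(A_2)\longrightarrow W.
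$$

For small $\epsilon$, this vector has negative inner product with both $G$ and $A$. Lemma A.1 applies. □

### A.3 Convergence with Clipping and Lazy Updates

*Proof of Thm. 4.5.* For a unit vector $G$, put $\zeta=\langle G,Z\rangle$. If $0<s\le M$, then

$$
\|b(sG)\|/s\ge\langle G,b(sG)\rangle/s\ge\mathbb E\min(\zeta^2,c|\zeta|/M).
$$

The right side is continuous and positive on the unit sphere, so $p>0$.

**Potential function.** Set

$$
Y=\Delta-\Delta^*,\qquad y=\langle W,Y\rangle,\qquad S=\sqrt{R^2+\kappa\|Y\|^2+y^2},\qquad\Phi=S-y>0.
$$

Then $\nabla\Phi=Q/S$ with $Q=\kappa Y-\Phi W$. The identity $\kappa\|Y\|^2=\Phi^2+2\Phi y-R^2$ gives

$$
\|Q\|^2=(1+\kappa)\Phi^2-\kappa R^2.\tag{11}
$$

We also have $0<\kappa\le1$, $|y|\le S/\sqrt{1+\kappa}$, and $0\preceq\nabla^2S\preceq(\kappa I+WW^\top)/S$. Consequently,

$$
\frac\kappa4\le\frac\Phi S\le2,\qquad\|\nabla\Phi\|\le3,\qquad0\preceq\nabla^2\Phi\preceq\frac2RI,\qquad\Phi(\Delta_0)\le3R.\tag{12}
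$$

**Mean descent.** Let $G=\nabla\mathcal L(\Delta;\mathcal B)\ne0$. Convexity gives $\langle G,Y\rangle\ge0$, so $\langle G,Q\rangle\ge\rho\Phi\|G\|$.

Write $\angle(G,Q)=\pi/2-a$. By Eq. (11), $\sin a\ge\rho/\sqrt{1+\kappa}\ge(1-\kappa)\rho=\sin\vartheta$. The triangle inequality for angles yields

$$
\cos\angle(b(G),Q)\ge\sin(a-\vartheta)\ge\sin a-\sin\vartheta.
$$

Since $\sqrt{1+\kappa}\,(1-\kappa)\le1-\kappa/2$,

$$
\langle b(G),\nabla\Phi\rangle\ge\|b(G)\|\frac\Phi S\big(\rho-\sqrt{1+\kappa}\sin\vartheta\big)\ge\frac{p\kappa^2\rho}8\|G\|.\tag{13}
$$

This also holds for $G=0$.

**Lazy updates and finite differences.** Let $t_0$ be the start of the window containing $t$, and put $G_t=\nabla\mathcal L(\Delta_{t_0};\mathcal B_t)$. Smoothness and the update rule give

$$
|g_t-\langle G_t,Z_t\rangle|\le L\|\Delta_t-\Delta_{t_0}\|\|Z_t\|+L\mu\|Z_t\|^2,\qquad
\|\Delta_t-\Delta_{t_0}\|\le\eta c\sum_{u=t_0}^{t-1}\|Z_u\|.
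$$

The function $h$ is 1-Lipschitz and bounded by $c$. By Eq. (12) and Hölder's inequality,

$$
\begin{aligned}
&\mathbb E\Big|h(g_t)\langle\nabla\Phi(\Delta_t),Z_t\rangle-h(\langle G_t,Z_t\rangle)\langle\nabla\Phi(\Delta_{t_0}),Z_t\rangle\Big|\\
&\qquad\le3L\nu^3(\mu+\eta\tau c)+\frac{2\eta(\tau-1)c^2\nu^2}R.
\end{aligned}
$$

The variables $\Delta_{t_0}$, $\mathcal B_t$, and $Z_t$ are independent. Hence the second product has expectation $\mathbb E\langle b(G_t),\nabla\Phi(\Delta_{t_0})\rangle$, to which Eq. (13) applies. The second-order term in the Taylor bound for $\Phi$ has expectation at most $\eta^2c^2\nu^2/R$. Therefore

$$
\mathbb E\Phi(\Delta_{t+1})\le\mathbb E\Phi(\Delta_t)-\frac{\eta p\kappa^2\rho}8\mathbb E\|G_t\|+\eta\Big(\mathcal E-\frac{3R}{\eta T}\Big).
$$

Let $J(\Delta)=\mathbb E_{\mathcal B}\|\nabla\mathcal L(\Delta;\mathcal B)\|$. Summing over $t$ gives

$$
\mathbb EJ(\bar\Delta)\le\frac{8\mathcal E}{p\kappa^2\rho},\qquad\mathbb E\Phi(\bar\Delta)\le\eta T\mathcal E.
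$$

The first bound in Eq. (6) follows from $\|\nabla f\|\le J$. For the second, convexity and Eq. (11) give

$$
\kappa\mathcal L(\Delta;\mathcal B)\le\kappa\langle G,Y\rangle=\langle G,Q\rangle+\Phi\langle G,W\rangle\le\sqrt2\,\Phi\|G\|.
$$

Thus $f\le\sqrt2\,\Phi J/\kappa$. Cauchy–Schwarz and $8\sqrt2<12$ complete the proof. □

### A.4 The Four-Sample Example

*Proof of Thm. 5.1.* In a $2\times2$ corner of the block, define

$$
A=a\begin{pmatrix}\delta&1\\1&1\end{pmatrix},\qquad a=\frac M{\sqrt{3+\delta^2}},\qquad
A_{\epsilon\epsilon'}=\operatorname{diag}(1,\epsilon)\,A\,\operatorname{diag}(1,\epsilon').
$$

Let $E_{11}$ be the top-left matrix unit. With $W=-E_{11}$, the margin is $\delta/\sqrt{3+\delta^2}$.

The law of $Z$ is invariant under row and column sign changes. Hence the average of the four matrices $b(A_{\epsilon\epsilon'})$ equals $b(A)_{11}E_{11}$ on this corner. By Lemma A.1, it suffices to show $b(A)_{11}<0$.

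Let $\xi=(VV^\top)_{12}/r$, an average of $r$ independent signs. Eq. (5) gives

$$
b(A)_{11}=a\,\mathbb E\big[\phi(s(\xi))(\delta+\xi)\big],\qquad s(\xi)^2=a^2\big(3+\delta^2+2(1+\delta)\xi\big).\tag{14}
$$

**Part (a).** Put $\lambda=e^{-c^2/M^2}$, $\delta=\lambda/(10r)$, and $s_*=s(-\delta)$. Then $s_*^2=a^2(3-2\delta-\delta^2)\in[M^2/2,3a^2]$. For $s\ge s_*$ and $z=c/s$,

$$
-\frac{d\log\phi(s)}{d\log s}=\frac{ze^{-z^2/2}}{\int_0^ze^{-u^2/2}\,du}\ge e^{-z^2/2}\ge\lambda.
$$

For $0\le\xi\le1$ we have $s(\xi)^2/s_*^2\ge1+2\xi/3$. Convexity in $\xi$, and then in $\lambda\in[0,1]$, gives

$$
\frac{\phi(s(\xi))}{\phi(s_*)}\le(1+2\xi/3)^{-\lambda/2}\le1-\big(1-\sqrt{3/5}\big)\lambda\xi\le1-0.22\lambda\xi.
$$

Because $\phi$ is nonincreasing, $(\phi(s(\xi))-\phi(s_*))(\delta+\xi)\le0$ for every $\xi$. Keeping only its contribution from $\xi\ge0$, and using $\mathbb E\xi=0$ and $\mathbb E\xi_+^2=1/(2r)$, we get

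$$
b(A)_{11}\le a\phi(s_*)\big(\delta-0.11\lambda/r\big)<0.
$$

The margin is at least $\delta/2=\lambda/(20r)$.

**Part (b).** Rescaling $M$ and $c$ together, assume $M=7$ and $c\le3$. Take $\delta=1/4$, so $a=4$. The Gaussian integral satisfies

$$
\sqrt{\frac2\pi}\,\frac cs\Big(1-\frac{c^2}{6s^2}\Big)\le\phi(s)\le\sqrt{\frac2\pi}\,\frac cs.
$$

Eq. (14) therefore yields

$$
b(A)_{11}=-\tfrac34\phi(3)+\tfrac12\phi(7)+\tfrac54\phi(\sqrt{89})
\le c\sqrt{\frac2\pi}\Big(-\frac14+\frac{c^2}{216}+\frac1{14}+\frac5{4\sqrt{89}}\Big).
$$

The three positive terms sum to less than $0.246$, so $b(A)_{11}<0$. □

### A.5 The Rank Barrier

Let $H$ be the antiderivative of $h$ with $H(0)=0$, and define

$$
\Psi(G)=\mathbb EH(\langle G,Z\rangle),\qquad F(G)=\mathbb E|\langle G,Z\rangle|.
$$

Then $\nabla\Psi=b$, and isotropy makes $F$ a norm.

**Lemma A.2.** *If $\vartheta<\pi/2$, then for all unit vectors $G_0,G_1$,*

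$$
|\log F(G_0)-\log F(G_1)|\le\angle(G_0,G_1)\tan\vartheta.
$$

*Proof.* Let $G(u)$ be a great circle with unit speed. For $t>0$, the definition of $\vartheta$ gives

$$
\Big|\frac d{du}\frac{\Psi(tG(u))}{ct}\Big|
=\frac{|\langle b(tG(u)),G'(u)\rangle|}c
\le\tan\vartheta\,\frac{\langle b(tG(u)),G(u)\rangle}c\le\tan\vartheta\,F(G(u)).
$$

Integrate over any subinterval and let $t\to\infty$. Dominated convergence gives $\Psi(tG)/(ct)\to F(G)$. Thus the positive Lipschitz function $F\circ G$ satisfies $|(F\circ G)'|\le\tan\vartheta\,(F\circ G)$ almost everywhere, which proves the claim. □

*Proof of Thm. 5.2.* **Part (a).** If $\vartheta=0$, then $\Psi$ is constant on spheres. For unit $G$ and $\zeta=\langle G,Z\rangle$, the function

$$
\frac d{dt}\Psi(tG)=\mathbb E\big[|\zeta|\min(t|\zeta|,c)\big]
$$

is therefore independent of $G$. So is its right derivative $\mathbb E[\zeta^2\mathbf 1\{t|\zeta|<c\}]$, and these values for $t>0$ determine the law of $|\zeta|$. The Cramér–Wold theorem gives orthogonal invariance after symmetrization.

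Conversely, symmetrization does not change $b$. Under orthogonal invariance, $b(G)$ is fixed by every orthogonal map fixing $G$, so it is parallel to $G$. Finally, an orthogonally invariant random element of $\mathbb R^{mn}$ has full matrix rank almost surely whenever it is nonzero.

**Part (b).** We may assume $\vartheta<\pi/2$. We compare the average of $F$ over all unit matrices with its average over rank-one unit matrices.

Let $\alpha_k=\mathbb E\|g\|/\sqrt k$ for $g\sim\mathcal N(0,I_k)$. Watson's inequality [19] states that, for $x\ge0$,

$$
x+\frac14<\frac{\Gamma(x+1)^2}{\Gamma(x+1/2)^2}\le x+\frac1\pi.
$$

Taking $x=(k-1)/2$ gives

$$
\sqrt{1-\frac1{2k}}\le\alpha_k\le1-\frac{0.18}k.\tag{15}
$$

Put $F_0=\sqrt{2/(\pi mn)}\,\mathbb E\|Z\|$. The length and direction of a standard Gaussian vector are independent. Hence, for $G$ uniform on the unit sphere of $\mathbb R^{mn}$,

$$
\mathbb EF(G)=F_0/\alpha_{mn}\ge F_0.
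$$

For independent uniform unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$, the same argument gives

$$
\mathbb EF(uv^\top)=\sqrt{\frac2{\pi mn}}\,\frac{\mathbb E\|Zg\|}{\alpha_m\alpha_n},\qquad g\sim\mathcal N(0,I_n).
$$

We always have $\mathbb E_g\|Zg\|\le\|Z\|$. If $\operatorname{rank}Z\le r$, with singular values $s_1,\dots,s_r$, then

$$
\mathbb E_g\|Zg\|=\mathbb E_g\Big(\sum_{i\le r}s_i^2g_i^2\Big)^{1/2}\le\alpha_r\|Z\|.
$$

Indeed, the middle expression is symmetric and concave in $(s_i^2)_{i\le r}$, so equal values maximize it at a fixed sum. With $N=\min(m,n)$, Eq. (15) now gives

$$
\mathbb EF(uv^\top)\le F_0\,\frac{1-0.18q/r}{1-1/(2N)}.
$$

Since $F$ is even, a maximizer and a minimizer on the unit sphere can be chosen at angle at most $\pi/2$. Lemma A.2 and $2N-1\ge15r/q$ yield

$$
\frac\pi2\tan\vartheta\ge\frac{0.18q}r-\frac1{2N-1}\ge\Big(0.18-\frac1{15}\Big)\frac qr.
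$$

As $\frac2\pi(0.18-\frac1{15})>\frac1{14}$, this proves Eq. (7). When $q=1$,

$$
\sin(\vartheta/2)\ge\tfrac12\sin\vartheta\ge\frac1{2\sqrt{196r^2+1}}>\frac1{29r}.
$$

Thm. 4.4 supplies the divergent problem. □

### A.6 Deflection of LQZO and Its Shuffled Variant

**Lemma A.3.** *Suppose $Z\mid\Sigma\sim\mathcal N(0,\Sigma)$ and $\mathbb E\Sigma=I$. If $\operatorname{Var}\langle A,\Sigma B\rangle\le v\le1$ for all unit $A,B$, then $\tan\vartheta\le5v$ and $\|b(G)\|\ge\phi(\|G\|)\|G\|/2$.*

*Proof.* Rescaling $c$, assume $\|G\|=1$, and put $x=s^2=\langle G,\Sigma G\rangle$. The function $\phi(s)$ is nonincreasing, while $s\phi(s)$ is nondecreasing by concavity of $z\mapsto\Pr(|g|\le z)$. Eq. (5) gives

$$
\langle G,b(G)\rangle=\mathbb E[\phi(s)x]\ge\phi(1)\,\mathbb E\min(x,1)=\phi(1)\big(1-\tfrac12\mathbb E|x-1|\big)\ge\frac{\phi(1)}2.\tag{16}
$$

Let $A\perp G$ be a unit vector, and put $z=\langle A,\Sigma G\rangle$ and $x'=\langle A,\Sigma A\rangle$. Then $\mathbb Ez=0$ and $|z|\le s\sqrt{x'}$. The two monotonicity properties imply $|\phi(s)-\phi(1)|\le\phi(1)|1-s|/s$. For $s>0$,

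$$
\begin{aligned}
\frac{|1-s||z|}s&\le|1-s||z|+(1-s)_+^2\sqrt{x'}\\
&\le|1-x||z|+(1-x)^2+\tfrac12|1-x||1-x'|.
\end{aligned}
$$

The last step uses $|1-s|\le|1-x|$ and $\sqrt{x'}\le1+|1-x'|/2$. When $s=0$, we have $z=0$. Cauchy–Schwarz now gives

$$
|\langle A,b(G)\rangle|=\big|\mathbb E[(\phi(s)-\phi(1))z]\big|\le\tfrac52v\,\phi(1).
$$

Dividing by Eq. (16) proves the angle bound. □

*Proof of Thm. 5.3.* Both perturbations are conditionally Gaussian, with $\mathbb E\Sigma=I$. Because $V$ is Rademacher, every diagonal entry of $\Sigma$ equals one. Thus $\mathbb E\|Z\|^2=d$ and $\mathbb E\|Z\|^4\le3d^2$, so $\nu^3\le\sqrt3\,d^{3/2}$.

**Upper bounds.** For a Rademacher vector $w$ and a square matrix $P$,

$$
\operatorname{Var}(w^\top Pw)=\sum_{i<j}(P_{ij}+P_{ji})^2\le2\|P\|^2.
$$

In one LQZO block, $\langle A,\Sigma B\rangle$ averages $r$ independent copies of $w^\top A^\top Bw$. Its variance is at most $2\|A\|^2\|B\|^2/r$.

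In a shuffled block of shape $m_k\times n_k$, two distinct entries land in the same row with probability $(n_k-1)/(m_kn_k-1)$. Hence, for $e\ne e'$,

$$
\frac1{2m_kr}\le\mathbb E\Sigma_{ee'}^2=\frac{n_k-1}{(m_kn_k-1)r}\le\frac1{m_kr}.\tag{17}
$$

The signs make these entries centered and uncorrelated across unordered pairs. Therefore

$$
\operatorname{Var}\langle A,\Sigma B\rangle=\sum_{e<e'}(A_eB_{e'}+A_{e'}B_e)^2\,\mathbb E\Sigma_{ee'}^2\le\frac{2\|A\|^2\|B\|^2}{m_kr}.
$$

Variances add over independent blocks, and $\sum_k\|A_k\|^2\|B_k\|^2\le\|A\|^2\|B\|^2$. Lemma A.3 applies with $v=2/r$ and $v=2/(mr)$, respectively. It also gives $p\ge\phi(M)/2$.

**Lower bounds.** Choose distinct entries $e,e'$ in one row of a block of smallest height, with matrix units $E_e,E_{e'}$. Let $G_0=E_e$ and $G_1=(E_e+E_{e'})/\sqrt2$, which form an angle $\pi/4$. For both methods, $\Sigma_{ee'}$ is symmetrically distributed in $[-1,1]$. The inequality $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$ gives

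$$
\frac{F(G_1)}{F(G_0)}=\mathbb E\sqrt{1+\Sigma_{ee'}}\le1-\tfrac18\mathbb E\Sigma_{ee'}^2.
$$

By Lemma A.2, $\tan\vartheta\ge\mathbb E\Sigma_{ee'}^2/(2\pi)$. This second moment equals $1/r$ for LQZO and is at least $1/(2mr)$ after shuffling, by Eq. (17). □
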